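# Limits of Online Learning by Ellipsoid Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online learners summarize past examples by an ellipsoid, that is, by a weight vector and a positive definite matrix. In this work, we determine what this summary costs. We allow every deterministic prediction and update rule that commutes with linear changes of the features, together with unlimited storage for coordinate-free information. In dimension $d$ and at margin $\gamma$, the best mistake bound of such a learner is $\Theta\big(d^2\log(1+1/(d\gamma)^2)\big)$. Thus, up to a constant factor, no such learner improves on the Perceptron when $\gamma\ge 1/d$, and none improves on the classical ellipsoid method when $\gamma\le 1/d^2$. Extra vectors help very little: with $d^{1-\varepsilon}$ of them, a learner still makes $\Omega_\varepsilon(d^2\log(1/\gamma)/\log d)$ mistakes at small margins, whereas $d$ vectors allow $O(d\log(1/\gamma))$. As consequences, Gaussian filters for logistic regression lose a factor $d$ in regret against the exact posterior, and the iteration count of the ellipsoid method is optimal among invariant variable-metric methods for convex feasibility.

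## 1. Introduction

An online learner must compress the examples it has seen into a state that is cheap to update. The Perceptron keeps one weight vector and makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). Yang et al. (2009) argued that one vector retains too little information, and proposed to keep an ellipsoid. The same state is kept by the second-order Perceptron (Cesa-Bianchi et al., 2005), confidence-weighted learning (Crammer et al., 2008; 2009) and Gaussian approximations to the Bayesian posterior (Opper, 1998).

The classical ellipsoid method (Shor, 1977) makes $O(d^2\log(1/\gamma))$ mistakes. Halving (Littlestone, 1988) over a net of the sphere makes only $O(d\log(1/\gamma))$. Cutting-plane methods achieve essentially the latter rate efficiently (Maass & Turán, 1994; Vaidya, 1996; Jiang et al., 2020; arXiv:2612.37288), but they keep a list of old examples. The extra factor $d$ is commonly blamed on the ellipsoid itself (see, e.g., Jiang et al., 2020). To our knowledge this has not been proved. Two kinds of lower bound come close.

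(I) *Volume bounds.* The smallest ellipsoid containing half of a given one is smaller only by a factor $1-\Theta(1/d)$ (Bland et al., 1981). This restricts methods that enclose the remaining half after every cut. A learner need not do so. It may shrink aggressively, track the moments of a posterior, or use momentum to correct its errors later.

(II) *Memory bounds.* Convex feasibility and optimization become slower with subquadratic memory (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026; Yu & Blanchard, 2026). These results count bits. They cannot separate an ellipsoid from a list of $O(d)$ examples, since both consist of $\Theta(d^2)$ numbers.

We show that the obstacle is symmetry. An ellipsoid can be rotated into itself, and a learner that keeps only the ellipsoid cannot tell whether this has happened. Resisting oracles go back to Nemirovski and Yudin (1983), and Ng (2004) and Warmuth and Vishwanathan (2005) derived lower bounds linear in $d$ from rotation invariance. Here the rotations are taken in the learner's own changing metric, and the main difficulty is to preserve a Euclidean margin for $d^2$ rounds.

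## 2. Mistake Bounds for Ellipsoid Learners

We first define the class of learners and give an upper bound. We then reduce lower bounds to a game on matrices, which we analyze for few and for many stored vectors. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $0<\gamma\le1$, and $d$ exceeds a sufficiently large absolute constant.

### 2.1. Introduction to Ellipsoid Learners

A *state with $k$ vectors* is a tuple $\sigma=(P,w_1,\dots,w_k,\theta)$. Here $P\in\mathbb R^{d\times d}$ is positive definite, $w_i\in\mathbb R^d$, and $\theta$ belongs to an arbitrary set. An invertible matrix $\Gamma$ changes coordinates by

$$\Gamma\sigma=(\Gamma P\Gamma^\top,\Gamma w_1,\dots,\Gamma w_k,\theta),\qquad x\mapsto\Gamma^{-\top}x .$$

**Definition.** An *ellipsoid learner with $k$ vectors* consists of an initial state, a prediction rule $\pi(\sigma,x)\in\{-1,+1\}$ and an update rule $U(\sigma,x,y)$ such that, for every invertible $\Gamma$,

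$$\pi(\Gamma\sigma,\Gamma^{-\top}x)=\pi(\sigma,x),\qquad U(\Gamma\sigma,\Gamma^{-\top}x,y)=\Gamma\,U(\sigma,x,y).\tag{1}$$

The initial state is arbitrary, and the rules may depend on $d$ and $\gamma$. They need not be continuous or computable, and predictions need not be linear. The component $\theta$ can record, with infinite precision, the whole history of quantities such as $w_i^\top x$, $x^\top Px$ and $y$.

The CELLIP and IELLIP algorithms of Yang et al. (2009) are ellipsoid learners with $k=1$. So are the Perceptron, written as $w\leftarrow w+yPx$ with $P=I$, and the full-matrix second-order learners named in Section 1. A momentum term costs one more vector, as does a stored example $x$, kept as $Px$. When $k=d$ the definition imposes no restriction: the learner can keep a fixed basis, read the coordinates $w_i^\top x$, and run any deterministic algorithm inside $\theta$.

A sequence of nonzero examples has *margin $\gamma$* if some unit vector $u$ satisfies $y_tu^\top x_t\ge\gamma\|x_t\|$ for all $t$. Let $M_k(d,\gamma)$ be the smallest worst-case number of mistakes on such sequences among ellipsoid learners with $k$ vectors. The Perceptron on normalized examples gives $M_1(d,\gamma)\le1/\gamma^2$. For smaller margins we use Algorithm 1.

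**Algorithm 1** An ellipsoid learner with one vector

> Initialize $w=0$, $P=I$, $R=1$, and let $\eta=1/(8d)$.
>
> For each instance $x$, predict $\operatorname{sign}(w^\top x)$ and receive $y$. After a mistake:
> 1. $g\leftarrow yx/\sqrt{x^\top Px}$
> 2. $w\leftarrow w+\eta RPg$
> 3. $P^{-1}\leftarrow P^{-1}+\eta gg^\top$
> 4. $R^2\leftarrow(1+2\eta^2)R^2$

**Theorem 1.** *On a sequence with margin $\gamma$, Algorithm 1 makes at most $32d^2\log(1+2/(d\gamma))$ mistakes.*

Rates of this kind are known in convex optimization (Rodomanov & Nesterov, 2023). A short proof is included in Appendix A. Our contribution is the lower bounds that follow.

### 2.2. The Frame Game

Call a sequence *$\gamma$-hard* for a learner if the learner errs on every example and some unit vector $u$ satisfies

$$\|x_t\|\le1,\qquad y_tu^\top x_t\ge\gamma\max\{\|x_t\|,d^{-1/2}\}\quad\text{for all }t.\tag{2}$$

Such a sequence has margin $\gamma$. It also has unnormalized margin $\gamma/\sqrt d$ in the sense of Yang et al. (2009).

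Let $k\le d-2$. A state is *standard* if its matrix is a multiple of $I$ and its vectors lie in $\operatorname{span}(e_1,\dots,e_k)$. A *frame* for $\sigma$ is an invertible $\Gamma$ for which $\Gamma\sigma$ is standard. Every state has a frame: whiten $P$, then rotate. We call the first $k$ rows of $\Gamma$ *held* and denote them by $A$. The other rows are *free*, and they vanish on $w_1,\dots,w_k$.

The adversary maintains a frame and has two moves. It may *rotate* any set of free rows, that is, multiply them on the left by an orthogonal matrix. It may also *play* a free row $a$ at a scale $\kappa>0$, by presenting an example with $yx=\kappa a^\top$.

**Lemma 1.** *The adversary can make every play a mistake. After the $t$-th play, a frame for the new state is obtained by the replacement*

$$\begin{pmatrix}A\\a\end{pmatrix}\leftarrow C_t\begin{pmatrix}A\\a\end{pmatrix},$$

*with all other rows unchanged. Given the initial frame, the invertible matrix $C_t$ depends only on the scales $\kappa_1,\dots,\kappa_t$. It does not depend on the rotations or on which rows were played.*

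*Proof.* Let $\bar\sigma=\Gamma\sigma$. Rotating free rows leaves $\bar\sigma$ unchanged, so we may assume that $a$ is row $k+1$. Reflecting coordinate $k+1$ fixes $\bar\sigma$. By (1), the prediction of $\bar\sigma$ is therefore the same on $\kappa e_{k+1}$ and $-\kappa e_{k+1}$. Let $y$ be the opposite label and present $x=y\kappa a^\top$. Since $\Gamma^{-\top}x=y\kappa e_{k+1}$, the learner errs.

The new state is $\Gamma^{-1}\sigma'$, where $\sigma'=U(\bar\sigma,y\kappa e_{k+1},y)$. By (1), $\sigma'$ is fixed by all orthogonal maps of the last $d-k-1$ coordinates. Hence its vectors lie in $\operatorname{span}(e_1,\dots,e_{k+1})$ and its matrix has the form $P'\oplus\lambda I$. Choose $C_t$ with $C_tP'C_t^\top=\lambda I$ whose last row vanishes on these $k$ vectors. Then $(C_t\oplus I)\sigma'$ is standard, so $(C_t\oplus I)\Gamma$ is a frame. Both $C_t$ and the new standard state are functions of $(\bar\sigma,\kappa)$, and the claim follows by induction. □

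The adversary can therefore compute the matrices $C_t$ before choosing its rotations. A *bundle* is a matrix formed by some of the free rows. A *phase* plays all rows of a bundle $X$ at a common scale. By Lemma 1, the new held rows and the rows that replace $X$ are *fixed* linear combinations of the rows of $A$ and $X$, meaning that the coefficients depend only on the scales.

For a target $u$, we call $Zu$ the *signal* of a bundle $Z$. Played rows must have positive signal. The next lemma distributes the signal of a bundle among its rows.

**Lemma 2.** *Let $Z$ be a bundle of $n+1$ rows with $z=Zu\neq0$, and put $\nu=z^\top Z/\|z\|^2$. The bundle can be rotated into the row $\|z\|\nu$ and a matrix $F$ whose $n$ rows have equal norms. These satisfy*

$$\nu u=1,\qquad Fu=0,\qquad \|Z\|_F^2=\|z\|^2\|\nu\|^2+\|F\|_F^2 .$$

*Let $c\in\mathbb R^n$ satisfy $\|c\|\le\|z\|$, and let $S$ be a diagonal matrix of signs. Put $c^\circ=\sqrt{\|z\|^2-\|c\|^2}$, $v=c/\|z\|$, $v^\circ=c^\circ/\|z\|$ and $J=I-vv^\top/(1+v^\circ)$. Then the bundle can be rotated into a bundle $X$ and a spare row $\psi$ given by*

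$$X=c\nu+JSF,\qquad \psi=c^\circ\nu-v^\top SF.\tag{3}$$

*In particular $Xu=c$. If the signs are independent and uniform, then for every fixed matrix $L$,*

$$\mathbb E\|LJSF\|_F^2\le\|L\|_F^2\|F\|_F^2/n.\tag{4}$$

*Proof.* Rotate $z$ onto the first coordinate. By the Schur–Horn theorem, a rotation of the remaining rows makes the diagonal of $FF^\top$ constant. Next replace $F$ by $SF$ and apply the orthogonal matrix $\begin{pmatrix}v^\circ&-v^\top\\v&J\end{pmatrix}$. This gives (3). Equal row norms imply $\mathbb E\|GSF\|_F^2=\|G\|_F^2\|F\|_F^2/n$ for every $G$. Since $\|J\|\le1$, (4) follows. □

For $0<\xi\le1$, we say that the adversary has a *$(T,\xi)$-strategy* if the following holds from every position of the game. Let $Z$ consist of all free rows, and let $u\in\mathbb R^d$ and $K$ satisfy $\|Z\|_F\le K\|Zu\|$. Then the adversary can make at least $T$ plays whose examples satisfy

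$$\|x\|\le1,\qquad yu^\top x\ge(\xi/K)\max\{\|x\|,d^{-1/2}\}.\tag{5}$$

**Lemma 3.** *A $(T,\xi)$-strategy yields, for every integer $i\ge1$, a $\gamma$-hard sequence of length at least $iT$ with $\gamma=(\xi/(4\sqrt d))^i$.*

*Proof.* Put $\epsilon_j=\frac12(\xi/(4\sqrt d))^{j-1}$ and $u_0=0$. At stage $j$, let $v$ be a top right singular vector of the current $Z$. One of the choices $u_j=u_{j-1}\pm\epsilon_jv$ has $\|Zu_j\|\ge\epsilon_j\|Z\|\ge\epsilon_j\|Z\|_F/\sqrt d$. Run the strategy for $u_j$ with $K=\sqrt d/\epsilon_j$, so that $\xi/K=4\epsilon_{j+1}$.

Since $\|u_i-u_j\|\le2\epsilon_{j+1}$, the final vector $u_i$ satisfies the margin inequality (2) on stage $j$ with $2\epsilon_{j+1}\ge\gamma$. Finally $\|u_i\|\le1$, so normalizing $u_i$ preserves (2). □

### 2.3. Learners with Few Vectors

In a typical phase, the adversary puts almost all of the signal on one of about $d$ rows. The learner cannot tell which of these mistakes was the informative one. Its stored vectors affect only $O(k)$ rows per phase. The adversary sets those rows aside, and recovers them after about $d/k$ phases at the cost of a constant factor in the margin.

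**Theorem 2.** *There is an absolute constant $c_0>0$ such that every ellipsoid learner with $k$ vectors, $1\le k\le d$, has a $\gamma$-hard sequence of length at least $c_0\min\{1/\gamma^2,\,d^2/k\}$. If $k\le d/\log d$, it has one of length at least*

$$c_0\,\frac{d^2}{k}\log\Big(1+\frac{k}{d^2\gamma^2}\Big).$$

The proof is in Appendix B. Together with Theorem 1 and the Perceptron bound, it determines the minimax mistake bound at every margin.

**Corollary 3.** *For every fixed $k\ge1$,*

$$M_k(d,\gamma)=\Theta\Big(d^2\log\Big(1+\frac1{d^2\gamma^2}\Big)\Big).$$

For example, at $\gamma=1/d$ all these learners make $\Omega(d^2)$ mistakes in the worst case, while Halving makes $O(d\log d)$.

### 2.4. Learners with Many Vectors

Theorem 2 leaves open the possibility that $k$ vectors save a factor $k$. The next theorem rules this out. Its adversary recovers the rows that were set aside on a schedule with $h$ time scales.

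**Theorem 4.** *Let $h$ be an integer with $1\le h\le\log_2d$, and let $1\le k\le d^{1-1/h}/(8h)$. Every ellipsoid learner with $k$ vectors has a $\gamma$-hard sequence of length at least*

$$\frac{d^2}{48h}\left\lfloor\frac{\log(1/\gamma)}{13h^2\log d}\right\rfloor .$$

The proof is in Appendix C. Taking $h=\lceil2/\varepsilon\rceil$ gives, for large $d$ and $\gamma\le d^{-13h^2}$,

$$M_k(d,\gamma)=\Omega_\varepsilon\big(d^2\log(1/\gamma)/\log d\big)\qquad\text{whenever }k\le d^{1-\varepsilon}.$$

Taking $h=\lfloor\log_2d\rfloor$ gives $\Omega(d^2\log(1/\gamma)/\log^4d)$ for $k\le d/(32\log_2d)$, under the same condition on $\gamma$. Thus the coefficient of $\log(1/\gamma)$ remains $d^{2-o(1)}$ until $k$ is within a logarithmic factor of $d$. At $k=d$ it is $O(d)$.

## 3. Consequences

### 3.1. Gaussian Approximations to the Posterior

Consider online logistic regression with $\|x_t\|\le1$ and comparators of norm at most $R$. Exact Bayesian prediction with prior $N(0,R^2I)$ has regret at most $\frac12+\frac d2\log(1+TR^2/d)$ (Kakade & Ng, 2004; see also Foster et al., 2018). Cheaper methods keep a mean and a covariance, or equivalently a quadratic surrogate for the past losses. Examples are assumed-density filtering, the extended Kalman filter and the algorithm of Jézéquel et al. (2020). These satisfy (1), with $\pi$ now a predicted probability.

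**Corollary 5.** *Fix $k$ and let $R\ge d^2$. For every probabilistic predictor with $k$ vectors that satisfies (1), there is a sequence on which its regret is $\Omega(d^2\log R)$ and the regret of exact Bayesian prediction is $O(d\log R)$.*

*Proof.* Thresholding the predicted probability at $1/2$ gives an ellipsoid learner. Apply Theorem 2 with $\gamma=\sqrt d/R$ and keep the first $T=\Theta(d^2\log R)$ examples. The predictor loses at least $\log2$ in each round. By (2), the comparator $Ru$ loses at most $\log(1+1/e)$. The regret is therefore at least $T/3$. The Bayesian bound at this horizon is $O(d\log R)$. □

### 3.2. Variable-Metric Methods for Convex Feasibility

In the feasibility problem, a method seeks a point of a convex subset of the unit ball that contains a ball of radius $r$. At an infeasible query it receives the normal of a separating hyperplane, scaled by the oracle. Consider methods whose query is one of their $k$ stored vectors and whose update satisfies (1). The ellipsoid method is one of them, and it uses $O(d^2\log(1/r))$ queries.

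**Corollary 6.** *For fixed $k$ and $r\le d^{-2}$, every such method needs $\Omega(d^2\log(1/r))$ queries. The bound of Theorem 4 also holds, with $\gamma=3r$.*

*Proof.* Regard the method as a learner that always predicts $+1$ and receives $yx$ as its normal. Take $\gamma=3r$. In this range, the hard sequences of Theorems 2 and 4 consist of plays in the frame game, so each normal is orthogonal to the current query. By (2), it has positive inner product with every point of the ball of radius $r$ centered at $u/2$. Hence all answers are valid for that ball, and no query lies in it. □

### 3.3. The Role of the Assumptions

Condition (1) cannot be weakened to invariance under Euclidean rotations, because the eigenvectors of $P$ could then serve as a stored basis. Rules that use eigenvectors, square roots or the diagonal of $P$ are therefore outside our model.

The adversary simulates the learner. A randomized learner is covered only if its random choices are known to the adversary in advance.

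The norms of our examples vary, as (2) permits. If all examples must have norm exactly one, the bounds still apply to learners that are insensitive to positive rescaling of an example.

## 4. Conclusion

We have determined, up to a constant factor, the optimal mistake bound of invariant learners that summarize their data by an ellipsoid. The extra factor $d$ of the ellipsoid method cannot be removed by a better update rule, and it persists up to logarithmic factors until almost a full basis is stored. It remains open whether the logarithmic losses in Theorem 4 are necessary, and whether private randomness helps against an oblivious adversary.

## Appendix A: Proof of Theorem 1

Index the mistakes by $t=1,\dots,M$. Let $H=P^{-1}$, $q=(u-w)^\top H(u-w)$ and $\Delta=R^2-q$, so that $\Delta_1=0$. At a mistake, $c=g^\top(u-w)\ge\gamma\|g\|$. If $\Delta\ge0$, then also $c\le R$, because $g^\top Pg=1$. The new value of $q$ is

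$$q-2\eta Rc+\eta^2R^2+\eta(c-\eta R)^2\le q-\eta Rc+2\eta^2R^2 .$$

By induction, $\Delta_{t+1}\ge\Delta_t+\eta R_tc_t\ge0$. Since $\sqrt{\Delta_t}+\sqrt{\Delta_{t+1}}\le3R_t$,

$$\gamma\sum_t\eta\|g_t\|\le\sum_t\frac{\Delta_{t+1}-\Delta_t}{R_t}\le3\sqrt{\Delta_{M+1}}\le3R_{M+1}.$$

By concavity, an update increases $\operatorname{tr}H^{1/2}$ by at most $\frac\eta2g^\top H^{-1/2}g\le\frac\eta2\|g\|$. It multiplies $\det H$ by $1+\eta$. The arithmetic–geometric mean inequality gives

$$(1+\eta)^{M/(2d)}\le\frac{\operatorname{tr}H_{M+1}^{1/2}}d\le R_{M+1}\Big(1+\frac2{d\gamma}\Big).$$

Now $\log(1+\eta)/(2d)\ge3\eta^2$ and $\log R_{M+1}\le\eta^2M$. Hence $2\eta^2M\le\log(1+2/(d\gamma))$. □

## Appendix B: Proof of Theorem 2

Inequalities between vectors are entrywise. We write $v=v_+-v_-$ for the decomposition into positive and negative parts, and $\mathbf 1$ for the all-ones vector. Implied constants are absolute. We first show that a nonnegative vector can be amplified almost as much as a random one.

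**Lemma 4.** *Let $L$ have $n$ columns and put $\mu=\|L\|_F^2/n>0$. Let $b^+,b^-\ge0$ have norms at most $\rho\le1/100$. There is a unit vector $e\ge0$ such that*

$$\min_\pm\|L(e+b^\pm)\|^2\ge(1-\rho^2-20\rho/\sqrt n)\,\mu\,\max_\pm\|e+b^\pm\|^2 .$$

*Proof.* Suppose $\|L\|^2\ge4\mu$, and let $v$ be a top right singular vector. Since $\|v_+\|+\|v_-\|\le\sqrt2$, normalizing one of $v_+,v_-$ gives $e$ with $\|Le\|\ge\|L\|/\sqrt2$. Then $\|L(e+b^\pm)\|\ge2\sqrt\mu\,(2^{-1/2}-\rho)\ge\sqrt\mu\,(1+\rho)$, which suffices.

Otherwise let $e=e_j$ with $j$ uniform. We have $\mathbb E|(L^\top Lb^\pm)_j|\le4\mu\rho/\sqrt n$ and $\mathbb E\,b^\pm_j\le\rho/\sqrt n$. Expanding the squares gives

$$\mathbb E\min_\pm\|L(e_j+b^\pm)\|^2\ge\mu\Big(1-\frac{16\rho}{\sqrt n}\Big),\qquad\mathbb E\max_\pm\|e_j+b^\pm\|^2\le1+\frac{4\rho}{\sqrt n}+\rho^2 .$$

Some $j$ attains at least the ratio of these expectations. □

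**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. Let $Z$ be a bundle of $m\ge d/2$ rows with $\|Z\|_F\le K\|Zu\|$, and let $p$ be an integer with $1\le p\le d/(8k)$. The adversary can make at least $pd/4$ plays satisfying (5) with $\xi=1/(C\sqrt p)$, and finish with a bundle $Z'$ of $m-k$ rows such that $\|Z'\|_F\le CK\|Z'u\|$.*

*Proof.* We fix the schedule, then the signals, and finally the signs.

**Step 1: the schedule.** Let $Z_1=Z$. In phase $s=1,\dots,p$, use Lemma 2 to split $Z_s$ into a spare row $\psi_s$ and a bundle $X_s$ of $n_s$ rows, and play $X_s$. Let $A_s$ be the held rows before the phase.

The $n_s$ replacement rows are fixed combinations of $A_s$ and $X_s$. As $A_s$ has $k$ rows, a fixed rotation removes $A_s$ from all but $k$ of them. Set these $k$ rows aside as $Y_s$. The others form the next bundle,

$$Z_{s+1}=L_sX_s,$$

where $L_s$ is fixed and nonzero. We have $n_s=m-1-(s-1)(k+1)\ge d/4\ge2pk$. Define

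$$N_1=\|Zu\|,\qquad N_{s+1}^2=N_s^2\|L_s\|_F^2/n_s ,$$

and play phase $s$ at scale $1/(19KN_s)$. This scale is determined by the earlier phases. Hence all coefficient matrices are now determined, whatever signals and signs we use.

The rows $Y_1,\dots,Y_p$ are fixed combinations of $A_1,X_1,\dots,X_p$. In these expressions $X_s$ enters only through the $2k$ rows $A_{s+1},Y_s$. After a fixed rotation, discard $k$ rows so that $A_1$ no longer appears. What remains is

$$Y=\sum_{s=1}^pD_sX_s,\qquad\operatorname{rank}D_s\le2k.$$

The final bundle $Z'$ consists of $Z_{p+1}$, $\psi_1,\dots,\psi_p$ and $Y$. It has $m-k$ rows.

**Step 2: the signals.** Let $\rho=1/(100\sqrt p)$. For vectors $c_s\in\mathbb R^{n_s}$, write $z_1=Zu$, $z_{s+1}=L_sc_s$ and $\tau_s=\sum_{j\ge s}D_jc_j$. We construct $c_1,\dots,c_p$ such that

$$c_s\ge\frac{\rho N_s}{6\sqrt{n_s}}\mathbf 1,\qquad\|c_s\|\le N_s,\qquad\|z_s\|^2-\|c_s\|^2\ge\frac{N_s^2}{32p},\qquad\|z_s\|\ge\frac{N_s}4,\tag{6}$$

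where the last inequality includes $s=p+1$, and

$$\max_s\|\tau_s\|\le6\|\tau_1\|,\qquad\sum_s\frac{N_s^2\|D_s\|_F^2}{n_s}=O(\|\tau_1\|^2).\tag{7}$$

Let $v$ be a top right singular vector of $D_s$, or any unit vector if $D_s$ is zero or empty. Apply Lemma 4 to $L_s$ with $b^\pm=\frac\rho2(\mathbf 1/\sqrt{n_s}+v_\pm)$. Here $\rho^2+20\rho/\sqrt{n_s}\le1/(4p)$. With $\beta=1-1/(2p)$, define two candidates

$$c_s^\pm=\beta^{s/2}N_s\,\frac{e+b^\pm}{\max\{\|e+b^+\|,\|e+b^-\|\}} .$$

The denominator lies in $[1,1.01]$, and $\beta^p\ge1/2$. For every choice of candidates,

$$\|c_s\|^2\le\beta^sN_s^2,\qquad\|z_s\|^2\ge\Big(1-\frac1{4p}\Big)\beta^{s-1}N_s^2 .$$

It follows that $\|z_s\|^2-\|c_s\|^2\ge N_s^2/(8p)$ and $\|z_s\|\ge N_s/2$. Also, the entries of $c_s$ are at least $\rho N_s/(3\sqrt{n_s})$. Thus (6) holds, and it still holds if all $c_s$ from some index onward are halved.

Choose the candidates independently and uniformly. Since $b^+-b^-=\rho v/2$ and $\|D_sv\|^2\ge\|D_s\|_F^2/(2k)$,

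$$\mathbb E\|\tau_1\|^2\ge\frac14\sum_s\|D_s(c_s^+-c_s^-)\|^2\ge\frac{\rho^2}{68k}\sum_sN_s^2\|D_s\|_F^2 .$$

Because $n_s\ge2pk$, some choice satisfies the second part of (7). Fix it, and let $j$ maximize $\|\tau_j\|$. If $\|\tau_1\|\ge\|\tau_j\|/4$, we are done. Otherwise halve $c_s$ for all $s\ge j$. In terms of the old $\tau_j$, the new $\tau_1$ has norm at least $\|\tau_j\|/4$, which exceeds its old norm. Every new tail has norm at most $\frac32\|\tau_j\|$. This proves (7).

**Step 3: the signs.** Apply Lemma 2 in phase $s$ with the vector $c_s$ and independent uniform signs $S_s$. Then $Z_su=z_s$ for every outcome. Let $\nu_s,F_s,J_s$ be the corresponding objects, and define $\nu_{p+1},F_{p+1}$ from $Z_{p+1}$ in the same way. With $W_s=L_sJ_sS_sF_s$, equation (3) gives $Z_{s+1}=z_{s+1}\nu_s+W_s$. Consequently,

$$\nu_{s+1}-\nu_s=\frac{z_{s+1}^\top W_s}{\|z_{s+1}\|^2},\qquad\|F_{s+1}\|_F^2+\|z_{s+1}\|^2\|\nu_{s+1}-\nu_s\|^2=\|W_s\|_F^2 .$$

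So $\nu_s$ is a martingale. Put $f_s=\|F_s\|_F^2/N_s^2$. By (4) and (6),

$$\mathbb E\Big[f_{s+1}+\tfrac1{16}\|\nu_{s+1}-\nu_s\|^2\;\Big|\;S_1,\dots,S_{s-1}\Big]\le f_s .$$

Since $f_1\le K^2$ and $\|\nu_1\|\le K$, we obtain

$$\mathbb Ef_s\le K^2,\qquad\|\nu_1\|^2+\sum_s\mathbb E\|\nu_{s+1}-\nu_s\|^2\le17K^2.\tag{8}$$

We now bound the three parts of $Z'$. By (3), (6), (8) and $n_s\ge2p$,

$$\mathbb E\|Z_{p+1}\|_F^2\le33K^2\|z_{p+1}\|^2,\qquad\mathbb E\|\psi_s\|^2\le17K^2(c_s^\circ)^2+\frac{K^2N_s^2}{n_s}\le33K^2(c_s^\circ)^2 .$$

Summation by parts gives

$$Y=\Big[\tau_1\nu_1+\sum_{s=2}^p\tau_s(\nu_s-\nu_{s-1})\Big]+\sum_{s=1}^pD_sJ_sS_sF_s .$$

Within each of these two parts, the terms are orthogonal in expectation. By (4), (7) and (8),

$$\mathbb E\|Y\|_F^2\le34K^2\max_s\|\tau_s\|^2+2K^2\sum_s\frac{N_s^2\|D_s\|_F^2}{n_s}=O(K^2\|\tau_1\|^2).$$

The quantity $\|Z'u\|^2=\|z_{p+1}\|^2+\sum_s(c_s^\circ)^2+\|\tau_1\|^2$ is deterministic. Hence $\mathbb E\|Z'\|_F^2=O(K^2\|Z'u\|^2)$.

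For large enough $C$, each of the following three bounds fails with probability at most $1/4$:

$$\|Z'\|_F\le CK\|Z'u\|,\qquad\max_sf_s\le4K^2,\qquad\max_s\|\nu_s\|\le9K.$$

This follows, respectively, from Markov's inequality, the maximal inequality for nonnegative supermartingales, and Doob's inequality. Fix signs for which all three hold.

Consider a row $a$ of $X_s$ and put $\zeta=au$. From (3) and the formula for $J_s$,

$$\|a\|\le\zeta\|\nu_s\|+\frac{\|F_s\|_F}{\sqrt{n_s}}+\frac{\zeta\|F_s\|_F}{\|z_s\|}\le17K\zeta+\frac{2KN_s}{\sqrt{n_s}} .$$

By (6), this is at most $19KN_s$ and also at most $13K\zeta/\rho$. After scaling, the example therefore satisfies $\|x\|\le1$ and $yu^\top x\ge\rho\|x\|/(13K)$. The first inequality in (6) also gives $yu^\top x\ge\rho/(114K\sqrt d)$. This is (5) for large enough $C$. □

**Completing the proof.** For any $T\le\min\{d,1/\gamma^2\}$, present $e_1,\dots,e_T$ with labels opposite to the predictions. This sequence is $\gamma$-hard, with $u=T^{-1/2}\sum_ty_te_t$. It proves the first claim when $k>d/8$.

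Now let $k\le d/8$, $p_0=\lfloor d/(8k)\rfloor$ and $C_1=4C$. For $1\le j,p\le p_0$, we can apply Lemma 5 $j$ times in succession, since the bundle always has at least $d-(p_0+1)k\ge d/2$ rows. This is a $(jpd/4,\,C^{-j}p^{-1/2})$-strategy. By Lemma 3, there is a $\gamma$-hard sequence of length at least $ijpd/4$ whenever

$$\gamma\le\big(C_1^{\,j}\sqrt{dp}\big)^{-i}.$$

If $C_1^2d\gamma^2>1$, the first claim follows from the sequence $e_1,\dots,e_T$. Otherwise take $i=j=1$ and $p=\min\{p_0,\lfloor1/(C_1^2d\gamma^2)\rfloor\}$.

For the second claim, put $Q=\sqrt k/(d\gamma)$ and $p=p_0$. Note that $\sqrt{dp_0}\le d/\sqrt k$ and $\gamma\le1/Q$. The assumption $k\le d/\log d$ gives $p_0\ge(\log d)/16$. Hence $C_1^{p_0}\sqrt{dp_0}\le e^{C_2p_0}$ for an absolute constant $C_2$. There are three cases.

- If $Q<C_1$, the first claim suffices.
- If $C_1\le Q<e^{C_2p_0}$, take $i=1$ and $j=\min\{p_0,\lfloor\log Q/\log C_1\rfloor\}$.
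- If $Q\ge e^{C_2p_0}$, take $j=p_0$ and $i=\lfloor\log Q/(C_2p_0)\rfloor$.

In the last two cases $ij=\Omega(\log(1+Q^2))$, as required. □

## Appendix C: Proof of Theorem 4

We construct a $(d^2/(48h),\,d^{-12h^2})$-strategy. The theorem then follows from Lemma 3, since $4\sqrt d\le d^{h^2}$.

Let $q=\lceil d^{1/h}\rceil$ and $p=\lfloor d/(12h)\rfloor$, and number the phases $0,\dots,p-1$. The *level* $\ell(t)$ of $t\ge1$ is the largest $\ell$ such that $q^\ell$ divides $t$. It is at most $h-1$. Put $g_t=q^{\ell(t)}$ and $t^-=t-g_t$. The *chain* of $t$ is $t,t^-,(t^-)^-,\dots,0$. The following facts come from the base-$q$ expansion.

- A chain has at most $(q-1)h$ positive terms.
- If $t^-\le s<t$, the chain of $s$ passes through $t^-$, and its terms above $t^-$ have level less than $\ell(t)$.
- $\sum_{t=1}^{p-1}g_t\le hp$.

**Step 1: the schedule.** Phase $t$ plays a bundle $X_t$ of $n_t$ rows, and $A_t$ denotes the held rows before it. During phase $t$, we keep aside one batch $Y_j$ of $k$ rows for each positive $j$ in the chain of $t$. The batch $Y_j$ is a fixed combination of $A_{j^-}$ and the $X_s$ with $j^-\le s<j$. Initially there are no batches, and $Z_0$ consists of all free rows, with $\|Z_0\|_F\le K\|Z_0u\|$.

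After phase $t-1$, merge the rows that replaced $X_{t-1}$ with all batches $Y_j$ having $j>t^-$. By Lemma 1 and the second fact, the merged rows are fixed combinations of $A_{t^-}$ and the $X_s$ with $t^-\le s<t$. A fixed rotation removes $A_{t^-}$ from all but $k$ of them, and those $k$ rows become $Y_t$.

The other rows have the form $\sum_s\tilde L_{ts}X_s$. Rotate them so that the $g_t$ vectors $\tilde L_{ts}\mathbf 1$ are supported on $g_t$ coordinates, and discard those rows. This leaves a bundle

$$Z_t=\sum_{s=t^-}^{t-1}L_{ts}X_s,\qquad L_{ts}\mathbf 1=0,\tag{9}$$

with fixed coefficients. Set $L_{ts}=0$ for all other $s$. To obtain $X_t$, Step 3 will discard $g_t$ more rows of $Z_t$, or one row if $t=0$.

Held rows and batches occupy at most $qhk\le d/4$ rows. At most $2hp+1\le d/4$ rows are ever discarded. Hence $n_t\ge d/2$, and the number of plays is at least $pd/2\ge d^2/(48h)$.

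Define the positive numbers

$$N_0=\|Z_0u\|,\qquad N_t^2=\sum_sN_s^2\|L_{ts}\|_F^2/n_s,$$

and play phase $t$ at scale $1/(Kd^{7h^2}N_t)$. As in Appendix B, this determines all coefficients before any signal is chosen. From now on, we write $Z_t$, $X_t$ and $L_{ts}$ for $Z_t/N_t$, $X_t/N_t$ and $L_{ts}N_s/N_t$. Then (9) still holds, and the weights $\lambda_{ts}=\|L_{ts}\|_F^2/n_s$ satisfy

$$\sum_s\lambda_{ts}=1\quad(t\ge1),\qquad\|L_{ts}\|\le\sqrt d.\tag{10}$$

**Step 2: the signals.** For vectors $c_s\in\mathbb R^{n_s}$, write $z_t=\sum_sL_{ts}c_s$ when $t\ge1$. Let $z_0=Z_0u$, which is a unit vector. Every phase must receive a substantial signal.

**Lemma 6.** *Let $\delta_*=d^{-4h}$. There are $c_0,\dots,c_{p-1}$ such that, for all $t$,*

$$c_t\ge\frac{\delta_*}{2\sqrt d}\mathbf 1,\qquad\|c_t\|\le\min\{1,\|z_t\|\},\qquad\|z_t\|\ge\delta_* .$$

*Proof.* Call $\|z_t\|-\|c_t\|$ the *slack* of $t$. We maintain nonnegative vectors $c_t$, a set $\mathcal R$ and a number $\delta$, such that indices in $\mathcal R$ have slack at least $\delta$ and $c_t=0$ outside $\mathcal R$. Initially all $c_t=0$, $\mathcal R=\{0\}$ and $\delta=1$.

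We run one round for each $\ell=h-1,\dots,0$. Before the round, $\mathcal R$ contains all multiples of $q^{\ell+1}$ below $p$. After it, $\mathcal R$ will contain all multiples of $q^\ell$ below $p$, which we call *checkpoints*, and $\delta$ will be replaced by $\delta/d^4$. The set $\mathcal R$ is enlarged only at the end of the round.

Put $\eta=\delta/d^2$. We process consecutive checkpoints $a<b$ from left to right, changing only $c_a,\dots,c_{b-1}$. Such changes do not affect $z_0,\dots,z_a$. We show by induction that every checkpoint $b\notin\mathcal R$ obtains

$$\|z_b\|^2\ge(1-3b/d)\,\eta^2.\tag{11}$$

If $b\in\mathcal R$, change nothing. Suppose $b\notin\mathcal R$. Then $b$ has level exactly $\ell$, so $t^-\ge a$ for all $t\in(a,b]$.

*Weights.* Consider a backward random walk from $b$, and let $\omega_t$ be the probability that it visits $t$. At $t$, it jumps to $s$ with probability $\lambda_{ts}$, provided that $t>a$, $t\notin\mathcal R$ and $\omega_t\ge1/d$. Otherwise it stops. This is well defined, because $\omega_t$ depends only on the rule at larger indices. Let

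$$\mathcal I=\{t\in[a,b]\setminus\mathcal R:\omega_t\ge1/d\}.$$

Then $\omega_s=\sum_{t\in\mathcal I,\,t>s}\omega_t\lambda_{ts}$ for $a\le s<b$.

*Potential.* We treat $s=a,\dots,b-1$ in order. Just before treating $s$, use the current signals to define

$$V_s=\sum_{t\in\mathcal I,\ t\ge s}\omega_t\|z_t\|^2+\eta^2\sum_{t\in\mathcal R,\ s\le t<b}\omega_t .$$

At the end, $V_b=\|z_b\|^2$. The walk stops at an index with $\omega_t<1/d$ with probability at most $(b-a)/d$. Otherwise it stops in $\mathcal R$ or at $a\in\mathcal I$. Using (11) for $a$ in the latter case, we get

$$V_a\ge\Big(1-\frac{3a}d-\frac{b-a}d\Big)\eta^2.\tag{12}$$

*Choice of increments.* We add $\alpha e_j$ to $c_s$, with $\alpha\ge0$ specified below. Since $L_{ts}\mathbf 1=0$, the average of $\|z_t+\alpha L_{ts}e_j\|^2$ over $j$ is $\|z_t\|^2+\alpha^2\lambda_{ts}$. We can therefore choose $j$ so that $\sum_{t\in\mathcal I,\,t>s}\omega_t\|z_t\|^2$ increases by at least $\omega_s\alpha^2$. With $r=\|z_s\|$, choose $\alpha$ as follows.

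- If $s\in\mathcal R$, take $\alpha=\eta$. Then $V_{s+1}\ge V_s$.
- If $s\notin\mathcal R\cup\mathcal I$, take $\alpha=0$. Then $V_{s+1}=V_s$.
- If $s\in\mathcal I$ and $r<\eta/\sqrt d$, take $\alpha=0$. Then $V_{s+1}\ge V_s-\eta^2/d$.
- If $s\in\mathcal I$ and $r\ge\eta/\sqrt d$, take $\alpha=\min\{(1-1/d)r,\ \eta\sqrt d\}$. The first value gives $V_{s+1}\ge(1-2/d)V_s$. The second gives $V_{s+1}\ge\omega_s\alpha^2\ge\eta^2$.

In every case, $\min\{V_s,\eta^2\}$ decreases by at most $2\eta^2/d$. Together with (12), this proves (11).

*End of the round.* Each $c_s$ has changed by at most $\eta\sqrt d$ in norm. By (10), each $z_t$ has changed by at most $pd\eta\le\delta/12$. So the old members of $\mathcal R$ keep slack at least $\delta/2$. An index outside $\mathcal R$ that received a nonzero increment has slack at least $r/d\ge\eta d^{-3/2}\ge\delta/d^4$. A checkpoint outside $\mathcal R$ that received none has slack at least $\eta/2$, by (11). Add both kinds of index to $\mathcal R$.

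After the last round, every index has slack at least $\delta_*$. Summing the increments over the rounds gives $\|c_t\|\le2d^{-3/2}$. Finally, add $\delta_*\mathbf 1/(2\sqrt d)$ to every $c_t$. This changes no $z_t$, by (9), and increases each $\|c_t\|$ by at most $\delta_*/2$. □

**Step 3: the signs.** We arrange inductively that $X_tu=c_t$, and hence $Z_tu=z_t$.

For $t\ge1$, the vectors $L_{ts}c_s$ span a space of dimension at most $g_t$ that contains $z_t$. Rotate $Z_t$ so that $z_t$ lies along the first coordinate and this space lies in the first $g_t$ coordinates. Discard rows $2,\dots,g_t$, which carry no signal. For $t=0$, omit this operation. Now apply Lemma 2 with $c_t$ and independent uniform signs, and discard the spare row. We obtain

$$X_t=c_t\nu_t+J_tS_tF_t,\qquad\nu_t=z_t^\top Z_t/\|z_t\|^2 .$$

Substituting into (9) gives

$$Z_t=\sum_s(L_{ts}c_s)\nu_s+W_t,\qquad W_t=\sum_sL_{ts}J_sS_sF_s .$$

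After our rotation, the first sum is supported on the first $g_t$ rows. It therefore contributes nothing to $F_t$, and $\|F_t\|_F\le\|W_t\|_F$. The terms of $W_t$ are martingale differences. By (4), (10) and induction from $\|F_0\|_F\le K$,

$$\mathbb E\|F_t\|_F^2\le\mathbb E\|W_t\|_F^2\le\sum_s\lambda_{ts}\,\mathbb E\|F_s\|_F^2\le K^2.\tag{13}$$

It remains to bound $\nu_t$. The numbers $\phi_{ts}=z_t^\top L_{ts}c_s/\|z_t\|^2$ sum to one over $s$. By (10) and Lemma 6, $\sum_s|\phi_{ts}|\le d^{3/2}/\delta_*$. Moreover,

$$\nu_t-\nu_{t^-}=\sum_{s=t^-}^{t-1}\phi_{ts}(\nu_s-\nu_{t^-})+\frac{z_t^\top W_t}{\|z_t\|^2} .$$

Along the chain of $s$, the difference $\nu_s-\nu_{t^-}$ telescopes into at most $d$ terms $\nu_j-\nu_{j^-}$ with $\ell(j)<\ell(t)$. Let $E_\ell$ be the largest value of $\mathbb E\|\nu_t-\nu_{t^-}\|$ over indices of level at most $\ell$. Then

$$E_0\le K/\delta_*,\qquad E_\ell\le(d^{5/2}/\delta_*)E_{\ell-1}+K/\delta_* .$$

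Hence $E_{h-1}\le Kd^{-3}(d^3/\delta_*)^h$. Telescoping once more gives $\mathbb E\|\nu_t\|\le K+dE_{h-1}$. Combining this with (13),

$$\mathbb E\sum_{t<p}\big(\|\nu_t\|+\|F_t\|_F\big)\le K(d^3/\delta_*)^h\le Kd^{7h^2}.$$

Fix signs for which the sum is at most $Kd^{7h^2}$. Since $\|c_t\|\le1$, every row of every $X_t$ has norm at most $Kd^{7h^2}$. At the scales chosen in Step 1, every example therefore satisfies $\|x\|\le1$ and

$$yu^\top x\ge\frac{\delta_*}{2\sqrt d\,Kd^{7h^2}}\ge\frac{d^{-12h^2}}K .$$

This implies (5) and completes the strategy. □
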